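# A ONE-SIDED KANTOROVICH THEOREM FOR THE DIRECTIONAL NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The directional Newton method for one equation $F(x)=0$ in $n$ unknowns is known to converge under Kantorovich's condition, stated with a bound on the norm of the Hessian. We show that if $F(x^0)>0$, an upper bound $M\ge0$ for the Hessian on the usual Kantorovich ball is enough. Steps along the gradient converge to a zero whenever $MF(x^0)\le\frac12\|\nabla F(x^0)\|^2$ and $\nabla F(x^0)\neq0$. The constant and the radius are best possible, and $F$ may be a nonsmooth semiconcave function. If the inequality is strict, convergence is at least linear, and it is quadratic for twice differentiable $F$. Criteria of center-Lipschitz and Mysovskikh type are made one-sided as well. The theorem does not extend to near-gradient directions, or to pairs of equations.

*Key words and phrases.* Directional Newton method, Kantorovich theorem, semiconcave functions, majorizing sequences.

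## 1. Introduction

Let $F$ be a real function of $n$ variables. The equation

$$F(x)=0 \tag{1}$$

can be solved without matrix inversion by the **directional Newton method**

$$x^{k+1}:=x^k-\frac{F(x^k)}{\|\nabla F(x^k)\|^2}\,\nabla F(x^k),\qquad k=0,1,\dots \tag{2}$$

studied by Levin and Ben-Israel [7], [8]. Theorem 1 of [8] assumes that $F$ is twice differentiable, that

$$|F(x^0)|\le a,\qquad \|\nabla F(x^0)\|\ge\gamma>0,\qquad h:=\frac{Ma}{\gamma^2}<\frac12, \tag{3}$$

and that

$$\|F''(x)\|\le M\quad\text{for}\quad\|x-x^0\|\le R:=\frac{2a}{\gamma+\sqrt{\gamma^2-2Ma}}. \tag{4}$$

It concludes that (2) converges quadratically to a zero in this ball.

Later work has relaxed (3) by using more information about $\nabla F$. Argyros [1] added a center-Lipschitz constant; see [2], [3] for further refinements for Newton's method. A Mysovskikh-type theorem, given for underdetermined systems by Polyak and Tremba [12], allows $h<2$ if $\|\nabla F\|\ge\gamma$ throughout a suitable ball. All these results bound the variation of $\nabla F$ in norm, and so treat positive and negative curvature alike.

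The two signs play different roles. Since (2) is unchanged when $F$ is replaced by $-F$, suppose that $F(x^0)>0$. Positive curvature can prevent $F$ from reaching zero. Negative curvature makes the method overshoot into the region $F<0$, where the residual may grow by an arbitrary factor and the iterates may zigzag. We prove that, in spite of this, the norm bound in (4) can be replaced by

$$d\cdot F''(x)\,d\le M\|d\|^2\quad\text{for all } d\in\mathbb R^n, \tag{5}$$

with the same constant $\frac12$, the same ball, and **no lower bound on $F''$**.

The closest one-sided results known to us concern the subgradient method. For concave $F$, the case $M=0$, iteration (2) becomes after one step the method of Polyak [11], whose convergence is classical. Davis, Drusvyatskiy, MacPhee and Paquette [5] proved linear convergence of that method for weakly convex functions. They assume that solutions exist, that an error bound holds, and that the initial point is near the solution set. Their residual never changes sign.

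Our main results are Theorems 1 and 2. Theorem 1 shows that under a one-sided bound the iterates with $F>0$ still obey the classical majorizing recurrences, however many overshooting steps separate them. Theorem 2 is the resulting sharp Kantorovich theorem, and contains [8, Theorem 1]. In §3 we give one-sided forms of the center-Lipschitz and Mysovskikh criteria. In §4 we treat systems that arise from minimization, and explain why [8, Theorem 2], on general systems, has hypotheses that cannot be met. We do not obtain a quadratically convergent method for general systems. The examples in §5 show the gain over two-sided criteria and the limits of the results.

## 2. Convergence of the directional Newton method under a one-sided bound

We write $U(x,r)$ for the closed ball with center $x$ and radius $r$. The following definition expresses semiconcavity, see [4].

**Definition 1.** Let $X$ be a closed ball, let $F:X\to\mathbb R$, and let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing. A bounded map $g:X\to\mathbb R^n$ is an **$\omega$-supergradient** of $F$ if

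$$F(y)\le F(x)+g(x)\cdot(y-x)+\|y-x\|\,\omega(\|y-x\|),\qquad x,y\in X. \tag{6}$$

When $\omega(t)=Mt/2$ with $M\ge0$, we call $g$ an **$M$-supergradient**.

Put $\Lambda:=\sup_X\|g\|$. Interchanging $x$ and $y$ in (6) shows that $F$ is Lipschitz on $X$.

If $F$ is twice differentiable near $X$ and satisfies (5) on $X$, then $\nabla F$ is an $M$-supergradient, by Taylor's formula. More generally, if $F-\frac M2\|\cdot\|^2$ is concave on an open convex set containing $X$, any selection of the superdifferential of $F$ is an $M$-supergradient.

We study (2) in the form

$$x^{k+1}:=(x^k)^+,\qquad x^+:=x-\frac{F(x)}{\|g(x)\|^2}\,g(x), \tag{7}$$

stopping if a zero of $F$ is reached. An iterate is called **positive** or **negative** according to the sign of $F$. Let

$$\lambda(x):=\frac{|F(x)|}{\|g(x)\|^2}.$$

The step from $x$ has length $s=\lambda(x)\|g(x)\|$. Since $F(x)+g(x)\cdot(x^+-x)=0$, inequality (6) gives

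$$F(x^+)\le s\,\omega(s)\qquad\text{if } x,x^+\in X. \tag{8}$$

Two lemmas are needed. In both, $g$ is an $\omega$-supergradient of $F$ on $X$. The first is the Fejér-type computation of [10], [11], [5], made here relative to a point where $F>0$.

**Lemma 1.** Let $w\in X$, $\rho>0$ and $\delta:=F(w)-\rho\,\omega(\rho)>0$. If $x\in X\cap U(w,\rho)$ and $F(x)<0$, then $\|g(x)\|\ge\delta/\rho$ and

$$\|x^+-w\|^2\le\|x-w\|^2-\|x^+-x\|^2-2\delta\,\lambda(x). \tag{9}$$

*Proof.* By (6) with $y=w$,

$$g(x)\cdot(w-x)\ge\delta+|F(x)|,$$

which gives the first claim. Write $\lambda=\lambda(x)$. Then $x^+=x+\lambda g(x)$ and $\|x^+-x\|^2=\lambda|F(x)|$, so

$$\|x^+-w\|^2=\|x-w\|^2-2\lambda\,g(x)\cdot(w-x)+\lambda|F(x)|\le\|x-w\|^2-\lambda|F(x)|-2\delta\lambda.\qquad\square$$

The **run** of a positive iterate $z$ is the string of consecutive negative iterates that follows $z$. It may be empty, finite or infinite. The next lemma shows that a step from $z$, together with its whole run, satisfies the estimates of a single Newton step.

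**Lemma 2.** Let $F(z)>0$, $g(z)\ne0$ and $\eta:=F(z)/\|g(z)\|$. Assume that $U(z,\eta)\subset X$ and $\omega(\eta)<\|g(z)\|$, and start (7) at $z$.

(a) The points of the run, and the iterate following it if it is finite, are well defined and lie in $U(z,\eta)$. On the run, $\|g\|\ge\|g(z)\|-\omega(\eta)$, and

$$\sum_{x\text{ in the run}}\lambda(x)\le\frac{\eta}{2\,(\|g(z)\|-\omega(\eta))}. \tag{10}$$

(b) An infinite run converges to a zero of $F$.

(c) If the run is finite and is followed by a positive iterate $z'$, then

$$F(z')\le\eta\,\omega(\eta),\qquad\|g(z')\|\ge\|g(z)\|-2\omega(\eta).$$

(d) In case (c), suppose that $\omega(t)=Mt/2$ and $\kappa:=M\lambda(z)\le\frac12$. Then

$$\lambda(z')\le q(\kappa)\,\lambda(z),\qquad q(\kappa):=\frac{\kappa}{2(1-\kappa)^2}\le1.$$

If the run is nonempty, then also $\lambda(z')\le\lambda(z)/9$.

*Proof.* (a) Apply Lemma 1 with $w=z$, $\rho=\eta$ and

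$$\delta=F(z)-\eta\,\omega(\eta)=\eta\,(\|g(z)\|-\omega(\eta))>0.$$

We have $\|z^+-z\|=\eta$. By induction, every step from a point of the run is defined and ends in $U(z,\eta)$, and $\|g\|\ge\delta/\eta$ on the run. Summing (9) gives $2\delta\sum\lambda(x)\le\eta^2$, which is (10).

(b) The step lengths are at most $\Lambda\lambda(x)$, so they are summable and the run converges. Also $|F(x)|\le\Lambda^2\lambda(x)\to0$ along the run, and $F$ is continuous.

(c) Let $s$ be the length of the step that ends at $z'$, and let $r:=\|z'-z\|$. If the run is empty, then $r=s=\eta$. Otherwise (9) gives

$$r^2+s^2\le\eta^2. \tag{11}$$

In both cases $r,s\le\eta$, and (8) gives $F(z')\le s\,\omega(s)\le\eta\,\omega(\eta)$. By (6) with $x=z'$ and $y=z$,

$$r\,\|g(z')\|\ge F(z)-s\,\omega(s)-r\,\omega(r). \tag{12}$$

Hence $\eta\|g(z')\|\ge F(z)-2\eta\,\omega(\eta)$, and we divide by $\eta$.

(d) Here $M\eta^2=\kappa F(z)$ and $M\eta=\kappa\|g(z)\|$. So (c) reads $F(z')\le\kappa F(z)/2$ and $\|g(z')\|\ge(1-\kappa)\|g(z)\|$, which gives the first bound.

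If the run is nonempty, (11) and (12) give $r\|g(z')\|\ge\delta=(1-\kappa/2)F(z)$. Using $F(z')\le Ms^2/2$ and $r^2s^2\le\eta^4/4$, we get

$$\lambda(z')\le\frac{Ms^2r^2}{2\delta^2}\le\frac{M\eta^4}{8\delta^2}=\frac{\kappa}{2(2-\kappa)^2}\,\lambda(z)\le\frac{\lambda(z)}9.\qquad\square$$

We now apply Kantorovich's method of majorizing sequences [6] to the positive iterates alone. The function $\psi$ below records any lower bound on $\|g\|$ that is available. The choice $\psi=0$ is always allowed.

**Theorem 1.** Let $\omega$ be as in Definition 1 and let $\psi:[0,\infty)\to\mathbb R$ be nonincreasing. Let $a_0>0$, $\gamma_0>0$, $\gamma_0\ge\psi(0)$, $t_0=0$, and define

$$\eta_j:=\frac{a_j}{\gamma_j},\quad t_{j+1}:=t_j+\eta_j,\quad a_{j+1}:=\eta_j\,\omega(\eta_j),\quad\gamma_{j+1}:=\max\{\gamma_j-2\omega(\eta_j),\ \psi(t_{j+1})\}. \tag{13}$$

Assume that $\gamma_j>0$ and $t_j\le R$ for all $j$, where $R<\infty$. Let $g$ be an $\omega$-supergradient of $F$ on $X_0:=U(x^0,R)$ such that

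$$0<F(x^0)\le a_0,\qquad\|g(x^0)\|\ge\gamma_0,$$

$$\|g(x)\|\ge\psi(\|x-x^0\|)\quad\text{whenever } x\in X_0,\ F(x)>0.$$

Then:

(a) The iterates (7) are well defined and lie in $X_0$. They stop at, or converge to, a zero $x^*\in X_0$ of $F$.

(b) The positive iterates $z^0=x^0,z^1,\dots$, listed in order, satisfy

$$F(z^j)\le a_j,\qquad\|g(z^j)\|\ge\gamma_j,\qquad\|z^j-x^0\|\le t_j. \tag{14}$$

All iterates after $z^j$ lie in $U(z^j,t^*-t_j)$, where $t^*:=\lim t_j$.

*Proof.* Since $\gamma_j\ge\psi(t_j)\ge\psi(t_{j+1})$, the sequence $\{\gamma_j\}$ is nonincreasing. We first show that

$$\omega(\eta_j)<\gamma_j\qquad\text{whenever } a_j>0. \tag{15}$$

If (15) fails for some $j$, then $a_{j+1}\ge a_j$. Hence $\eta_{j+1}\ge\eta_j>0$ and $\omega(\eta_{j+1})\ge\gamma_j\ge\gamma_{j+1}$. Repeating the argument gives $\eta_i\ge\eta_j$ for all $i\ge j$, contrary to $t_i\le R$.

We prove (14) by induction. It holds for $j=0$. Suppose that it holds for $z^j$. Then $a_j>0$ and $\eta:=F(z^j)/\|g(z^j)\|\le\eta_j$, so

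$$U(z^j,\eta)\subset U(x^0,t_{j+1})\subset X_0,\qquad\omega(\eta)\le\omega(\eta_j)<\gamma_j\le\|g(z^j)\|.$$

Thus Lemma 2 applies at $z^j$. The run of $z^j$, and the iterate following it, lie in $U(z^j,\eta_j)$.

If $z^{j+1}$ exists, then $\|z^{j+1}-x^0\|\le t_{j+1}$, and therefore $\|g(z^{j+1})\|\ge\psi(t_{j+1})$. Lemma 2(c) gives $F(z^{j+1})\le a_{j+1}$ and $\|g(z^{j+1})\|\ge\gamma_j-2\omega(\eta_j)$. This proves (14). The last assertion of (b) follows by adding the radii $\eta_i$, $i\ge j$.

If there are finitely many positive iterates, the method either stops at a zero or ends in an infinite run, to which Lemma 2(b) applies. Otherwise (b) shows that $\{x^k\}$ is a Cauchy sequence. Its limit is a zero, because $0<F(z^j)\le a_j\le\gamma_0\eta_j\to0$. $\square$

**Theorem 2.** Let $M\ge0$ and $a,\gamma>0$ satisfy

$$h:=\frac{Ma}{\gamma^2}\le\frac12. \tag{16}$$

Let $R$ be given by (4), and put $\gamma_*:=\gamma\sqrt{1-2h}$. Let $g$ be an $M$-supergradient of $F$ on $X_0:=U(x^0,R)$, with

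$$0<F(x^0)\le a,\qquad\|g(x^0)\|\ge\gamma.$$

Then:

(a) The iterates (7) are well defined and lie in $X_0$. They stop at, or converge to, a zero $x^*\in X_0$ of $F$.

(b) $\|g(x^k)\|\ge\gamma_*$ whenever $F(x^k)\ne0$, and

$$\sum_{k:\ F(x^k)<0}\lambda(x^k)\le\frac34\,\frac a{\gamma^2}. \tag{17}$$

(c) If $h<\frac12$ and the method does not stop, the convergence is at least R-linear.

(d) In case (c), the convergence is Q-superlinear if $g$ is continuous at $x^*$. It is Q-quadratic if, for some $K$, $\|g(x)-g(x^*)\|\le K\|x-x^*\|$ for all $x\in X_0$ near $x^*$.

*Proof of (a).* The least positive root of

$$\varphi(t):=\frac M2t^2-\gamma t+a$$

is $R$, and $-\varphi'(R)=\gamma_*$. The scalar Newton iterates $t_j$ for $\varphi$, started at $0$, are nondecreasing with limit $R$, and $\varphi'(t_j)<0$. With $\eta_j=t_{j+1}-t_j$, Taylor's formula gives

$$\varphi(t_{j+1})=\frac M2\eta_j^2,\qquad-\varphi'(t_{j+1})=-\varphi'(t_j)-M\eta_j.$$

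So $a_j=\varphi(t_j)$ and $\gamma_j=-\varphi'(t_j)$ solve (13) with $\omega(t)=Mt/2$ and $\psi=0$, and Theorem 1 applies.

*Proof of (b).* By (14), $\|g(z^j)\|\ge\gamma_j\ge\gamma_*$. On the run of $z^j$, Lemma 2(a) gives the lower bound

$$\|g(z^j)\|-\frac M2\,\frac{F(z^j)}{\|g(z^j)\|}\ \ge\ \gamma_j-\frac M2\eta_j\ \ge\ \gamma_{j+1}\ \ge\ \gamma_*. \tag{18}$$

By Lemma 2(d) and induction, $\lambda(z^j)$ is nonincreasing and $M\lambda(z^j)\le h$. By (10), the run of $z^j$ contributes to the sum in (17) at most

$$\frac{\lambda(z^j)}{2-M\lambda(z^j)}\le\frac23\lambda(z^j).$$

Across each nonempty finite run, $\lambda(z^j)$ falls by a factor of at least $9$. The sum is therefore at most $\frac23\cdot\frac98\,\lambda(x^0)=\frac34\lambda(x^0)$.

*Proof of (c).* Put $T_k:=\sum_{i\ge k}\lambda(x^i)$. We show that there is a constant $c$ with

$$T_k\le c\,\lambda(x^k)\qquad\text{for all } k. \tag{19}$$

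This suffices, because then $T_{k+1}\le(1-1/c)\,T_k$, and $\|x^k-x^*\|\le\Lambda T_k$.

Suppose first that $x^k$ is positive. The function $q$ is increasing and $q(h)<1$. Lemma 2(d) and the argument for (17), started at $x^k$, give

$$T_k\le c_1\lambda(x^k),\qquad c_1:=\frac1{1-q(h)}+\frac34.$$

Now let $x^k$ belong to the run of $z$. Let $\eta:=F(z)/\|g(z)\|$ and $\delta:=F(z)-M\eta^2/2$, so that $\delta/\eta\ge\gamma_*$ by (18). Put

$$b:=|F(x^k)|,\quad r:=\|z-x^k\|\le\eta,\quad\tau:=\frac{2b}{2b+\delta},\quad w:=x^k+\tau(z-x^k).$$

Apply (6) at $x=w$, with $y=x^k$ and with $y=z$, and add the two inequalities with weights $1-\tau$ and $\tau$. The linear terms cancel, leaving

$$F(w)\ge-(1-\tau)b+\tau F(z)-\frac M2\tau(1-\tau)r^2.$$

With $\rho:=\|x^k-w\|=\tau r$, it follows that

$$F(w)-\frac M2\rho^2\ge-(1-\tau)b+\tau\delta=\frac{\tau\delta}2.$$

Apply Lemma 1 with this $w$ and $\rho$ to $x^k$ and the later points of the run. By (9), the sum of their values $\lambda$ is at most

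$$\frac{\rho^2}{\tau\delta}\le\frac{\tau\eta^2}{\delta}\le\frac{2b}{\gamma_*^2}\le c_2\lambda(x^k),\qquad c_2:=\frac{2\Lambda^2}{\gamma_*^2}.$$

If the run is infinite, this bounds $T_k$. If it ends with $x^l$, the next step has length $s\le\min\{R,\Lambda\lambda(x^l)\}$. By (8) and (b), the positive iterate $x^{l+1}$ then satisfies

$$\lambda(x^{l+1})\le\frac{Ms^2}{2\gamma_*^2}\le c_3\lambda(x^l)\le c_2c_3\lambda(x^k),\qquad c_3:=\frac{MR\Lambda}{2\gamma_*^2}.$$

Thus (19) holds with $c=\max\{c_1,\ c_2(1+c_1c_3)\}$.

*Proof of (d).* Let $s_k:=\|x^{k+1}-x^k\|$ and $e_k:=\|x^k-x^*\|$. By (8), and by (6) with $x=x^{k+1}$ and $y=x^k$,

$$\big(g(x^{k+1})-g(x^k)\big)\cdot(x^{k+1}-x^k)-\frac M2s_k^2\ \le\ F(x^{k+1})\ \le\ \frac M2s_k^2.$$

Hence

$$s_{k+1}\le\varepsilon_ks_k,\qquad\varepsilon_k:=\frac{\|g(x^{k+1})-g(x^k)\|+Ms_k/2}{\gamma_*}.$$

If $g$ is continuous at $x^*$, then $\varepsilon_k\to0$. For large $k$ we then have $e_{k+1}\le2s_{k+1}\le2\varepsilon_ks_k$. Together with $s_k\le e_k+e_{k+1}$, this gives $s_k\le2e_k$ and

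$$e_{k+1}\le4\varepsilon_ke_k\le e_k.$$

This is Q-superlinear convergence. Under the last hypothesis of (d), $\varepsilon_k\le(2K+M)e_k/\gamma_*$ for large $k$, so the convergence is Q-quadratic. $\square$

**Remark 1.** If $F$ is twice differentiable and $g=\nabla F$, both hypotheses in (d) hold automatically. So [8, Theorem 1] remains true, with Q-quadratic convergence, when the Hessian of $\operatorname{sign}(F(x^0))\,F$ is only bounded above. The proofs of Theorems 1 and 2 are also valid in any real Hilbert space.

**Remark 2.** The constants are sharp. Take $F(x)=\varphi(x_1)$ and $x^0=0$. If $h>\frac12$, there is no zero. If $h\le\frac12$, the nearest zero is at distance $R$, and for $h=\frac12$ the convergence is only linear. Thus the values of $(M,a,\gamma)$ that guarantee convergence under (5) are exactly those that guarantee the existence of a zero.

**Remark 3.** Negative curvature can delay the quadratic phase, and (17) bounds the delay. If $\nabla F$ happens to have a Lipschitz constant $L$, the classical theory takes over at an iterate with, say, $L\lambda(x^k)\le\frac14$. By (17), at most $3La/\gamma^2$ negative iterates fail this test. For fixed $h<\frac12$, the number of positive iterates that fail it is at most logarithmic in $La/\gamma^2$, by Lemma 2(d). Example 3 shows that the order $La/\gamma^2$ is attained.

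## 3. Application to center-Lipschitz and Mysovskikh conditions

The classical majorizing sequences arise from (13) by putting $\gamma_{j+1}=\psi(t_{j+1})$. As long as these values stay positive, induction shows that the resulting $t_j$ are no smaller than ours. Criteria obtained by bounding such sequences therefore hold with a one-sided $\omega$. We record two. With a two-sided Lipschitz constant in place of $M$, the first criterion and its geometric majorant are due to Argyros, see [1], [3]. The second is the scalar case of the Mysovskikh-type theorem in [12].

**Corollary 1.** Let $M,a,\gamma>0$. Let $g$ be an $M$-supergradient of $F$ on $X_0=U(x^0,R)$, and let $0<F(x^0)\le a$. The conclusion of Theorem 1(a) holds in each of the following cases.

(a) For some $L_0>0$, $\|g(x)\|\ge\gamma-L_0\|x-x^0\|$ at all points of $X_0$ where $F>0$, and

$$\frac{M+4L_0+\sqrt{M^2+8L_0M}}8\cdot\frac a{\gamma^2}\le\frac12. \tag{20}$$

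Here $R=\dfrac a{(1-\alpha)\gamma}$, where $\alpha:=\dfrac{2M}{M+\sqrt{M^2+8L_0M}}$.

(b) $\|g(x)\|\ge\gamma$ at all points of $X_0$ where $F>0$, and $h=Ma/\gamma^2<2$. Here $R=\dfrac{2\gamma}M\sum_{j\ge0}(h/2)^{2^j}$.

*Proof.* Use Theorem 1 with $a_0=a$, $\gamma_0=\gamma$ and $\omega(t)=Mt/2$.

(a) Take $\psi(t)=\gamma-L_0t$. The number $\alpha\in(0,1)$ satisfies $2L_0\alpha^2=M(1-\alpha)$, and (20) is equivalent to $L_0R\le\gamma$. Suppose that $\eta_i\le\alpha^i\eta_0$ for $i\le j$. Since $\eta_0=(1-\alpha)R$, we get $t_{j+1}\le R(1-\alpha^{j+1})$, and so $\gamma_{j+1}\ge L_0R\alpha^{j+1}>0$. Therefore

$$\eta_{j+1}\le\frac{M\alpha^{2j}\eta_0^2}{2L_0R\,\alpha^{j+1}}=\alpha^{j+1}\eta_0.$$

By induction, $\gamma_j>0$ and $t_j\le R$ for all $j$.

(b) Take $\psi=\gamma$. Then $\gamma_j=\gamma$ and $M\eta_j/(2\gamma)=(h/2)^{2^j}$. $\square$

A Lipschitz constant $L$ of $\nabla F$ is always an admissible $M$, and the left side of (20) is strictly increasing in $M$. Hence (20) is strictly weaker than its two-sided version whenever some $M<L$ is admissible.

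Hölder conditions are also covered by Theorem 1. If $F$ is continuously differentiable and $(\nabla F(x)-\nabla F(y))\cdot(x-y)\le H\|x-y\|^{1+\nu}$ with $H\ge0$ and $0<\nu\le1$, one can take $\omega(t)=Ht^\nu/(1+\nu)$.

## 4. Application to systems of equations

In [8], a system $f_i(x)=0$, $i=1,\dots,m$, is replaced by the single equation

$$F(x):=\sum_{i=1}^m\Big(\sqrt{f_i(x)^2+\theta_i^2}-\theta_i\Big)=0. \tag{21}$$

Theorem 2 of that paper lists conditions under which this $F$ satisfies (3) and (4). These conditions are never met.

To see this, let all $\theta_i>0$. Then $F$ is differentiable and nonnegative, so $\nabla F$ vanishes at every zero. But (3) and (4) yield a zero $x^*$ with

$$\|\nabla F(x^*)\|\ge\gamma-MR=\gamma_*>0.$$

A value $\theta_i=0$ is allowed by condition (18) of [8] only if $f_i$ is constant on the ball, so it changes nothing. The quadratic rate itself fails for (21). For the single equation $x=0$ and $\theta>0$, the iteration is $x^+=\theta x/(\theta+\sqrt{x^2+\theta^2})$, which converges linearly with ratio $\frac12$.

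A Kantorovich theorem thus needs a reduction to one equation in which $F$ can change sign. Minimizing over auxiliary variables gives such reductions, and it preserves upper bounds on the Hessian. Let $Y$ be a nonempty compact subset of $\mathbb R^m$. Let $\Phi:\mathbb R^n\times Y\to\mathbb R$ be twice differentiable in $x$, with $\Phi$ and $\nabla_x\Phi$ jointly continuous. Define

$$F(x):=\min_{y\in Y}\Phi(x,y),\qquad g(x):=\nabla_x\Phi(x,y(x)), \tag{22}$$

where $y(x)$ is any chosen minimizer.

**Theorem 3.** Let $M,a,\gamma,X_0$ be as in Theorem 2. Assume that the functions (22) satisfy $0<F(x^0)\le a$ and $\|g(x^0)\|\ge\gamma$, and that

$$d\cdot\Phi''_{xx}(x,y)\,d\le M\|d\|^2,\qquad x\in X_0,\ y\in Y,\ d\in\mathbb R^n.$$

Then all conclusions of Theorem 2 hold. If $h<\frac12$ and the minimizer $y^*$ at $x^*$ is unique, the convergence is finite or Q-superlinear.

*Proof.* The map $g$ is bounded on $X_0$ by compactness. For $x,x'\in X_0$,

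$$F(x')\le\Phi(x',y(x))\le F(x)+g(x)\cdot(x'-x)+\frac M2\|x'-x\|^2,$$

so $g$ is an $M$-supergradient. If $y^*$ is unique, compactness gives $y(x)\to y^*$ as $x\to x^*$. Hence $g$ is continuous at $x^*$. $\square$

If a minimizer $y^*$ at $x^*$ is interior to $Y$ and $\Phi(x^*,\cdot)$ is differentiable there, then $(x^*,y^*)$ solves the $m+1$ equations

$$\Phi(x,y)=0,\qquad\nabla_y\Phi(x,y)=0.$$

The convergence test does not involve the inverse of $\Phi''_{yy}$, which may be singular.

As a second case, let $A(x)$ be a symmetric $m\times m$ matrix of class $C^2$. Take $Y$ to be the unit sphere and $\Phi(x,y)=y\cdot A(x)y$. Then $F$ is the least eigenvalue of $A$, and each step needs one eigenpair. Under the hypotheses of Theorem 3, the method finds an $x^*$ for which

$$A(x^*)\,y=0,\qquad\|y\|=1$$

has a solution. The constant $M$ depends only on the second derivatives of $A$, whereas $\|F''\|$ can be unbounded as eigenvalues approach each other. One-sided quadratic bounds of this kind were used for eigenvalue optimization in [9]. If $h<\frac12$ and the least eigenvalue of $A(x^*)$ is simple, then $F$ is $C^2$ near $x^*$ and the convergence is finite or Q-quadratic.

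## 5. Examples

Throughout this section $n=2$ and $x=(u,v)$.

**Example 1.** For $N\ge1$, let

$$F(u,v)=1-u+\frac{u^2}2-Nv^2,\qquad x^0=\Big(0,\frac1{2N}\Big).$$

Then $a=1-\frac1{4N}$, $\gamma^2=2$, and (5) holds with $M=1$. Thus $h<\frac12$, and Theorem 2 gives convergence, finite or quadratic, for every $N$.

The Lipschitz and center-Lipschitz constants of $\nabla F$ both equal $2N$ on every ball about $x^0$. Condition (3), and the two-sided version of (20), would require $N-\frac14\le\frac12$. They fail by an arbitrarily large factor. For $N\ge4$ the ball $X_0$ even contains the critical point $(1,0)$ of $F$.

**Example 2.** The linear rate in Theorem 2(c) cannot be improved. For $S\ge4$, let

$$F(u,v)=\min\{1-u,\ -2u-S|v|\},\qquad x^0=(-4,2/S).$$

This function is concave, so $M=0$. We have $a=5$, $\gamma=1$ and $x^1=(1,2/S)$. At a point $(u,\pm2u/S)$ with $u>0$, the value of $F$ is $-4u$ and the gradient is $(-2,\mp S)$. Substitution in (7) gives

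$$x^k=p^{k-1}\big(1,\ (-1)^{k-1}\,2/S\big),\qquad p=\frac{S^2-4}{S^2+4},\qquad k\ge1.$$

**Example 3.** Convolve the function of Example 2 with a fixed smooth, even probability kernel, scaled to have support in $U(0,\frac1{4S})$. The result $\tilde F$ is smooth and concave. Since $F$ has Lipschitz constant at most $2S$, we have $\|\tilde F''\|\le L:=c_0S^2$ for an absolute constant $c_0\ge1$.

The function $F$ is affine within distance $\frac1{4S}$ of $x^0$, and of each point $(u,\pm2u/S)$ with $u\ge\frac12$. So $F$ and $\tilde F$ have the same values and gradients at these points. Now

$$p^{k-1}\ge1-\frac{8(k-1)}{S^2}\ge\frac12\qquad\text{for } 1\le k\le1+\frac{S^2}{16}.$$

For these $k$ the iterates for $\tilde F$ are those of Example 2, and they satisfy $\tilde F(x^k)\le-2$ and $L\lambda(x^k)>\frac14$. As $La/\gamma^2=5c_0S^2$, the bound in Remark 3 has the correct order.

**Example 4.** The more general method

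$$x^{k+1}=x^k-\frac{F(x^k)}{\nabla F(x^k)\cdot d^k}\,d^k$$

is studied in [7] under two-sided bounds. One choice there for $d^k$ is the coordinate direction in which the gradient has its largest modulus.

Apply this choice to $\tilde F$ of Example 3, starting at $x^0$. The first step leads to $(1,2/S)$, and the iterates then alternate forever between $(1,2/S)$ and $(1,-2/S)$. The angle between the search line and the gradient never exceeds $\arctan(2/S)$, which is arbitrarily small. So Theorem 2 fails if any fixed positive deviation from the gradient direction is allowed, even for smooth functions with $M=0$.

**Example 5.** Consider the system

$$1-u-2(u^2+v^2)=0,\qquad1-v=0.$$

Both left sides are concave and positive at the origin, where the Jacobian is $-I$. Eliminating $v$ gives $2u^2+u+1=0$, so there is no real solution. The componentwise analogue of Theorem 2 is therefore false for two equations, even with $M=0$.
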